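# A short proof of the dilation–erosion equivalence for binarized morphological neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained neuron can be binarized at no cost in accuracy when it already computes a binary operator. Aouad and Talbot characterized the weights and biases for which a thresholded convolution acts on almost binary images as a dilation or an erosion. We give a short, self-contained proof of their theorem, for weights of arbitrary sign. The foreground gray levels are a translate of the background gray levels, so the convolution splits into a binary term and a background term that vary independently. One computation then gives both operators and the optimal output margin. We also prove the accompanying bias inequalities for every structuring element with at least two points, and show that they fail for a single point.

## 1. Introduction

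Binary networks are cheap to store and to run, but rounding a trained network usually changes the function it computes. Mathematical Morphology (MM) [8] provides a setting where this can be avoided, because dilation and erosion can be written as a convolution followed by a threshold [5]. Aouad and Talbot built the Binary Structuring Element (BiSE) neuron on this fact. They stated inequalities that decide when it is a morphological operator, first for nonnegative weights [1] and then for signed weights [2]. The result is the main theorem of [3, Theorem 2.3] and is proved in the appendix of that paper. Related conditions appear in neuro-symbolic learning, where neurons must act as AND and OR gates on approximate truth values [4, 7].

The proof in [3] solves four constrained optimization problems for the dilation, restates the outcome with the strict and weak inequalities exchanged, and reaches the erosion by duality. The bias and the output need further estimates. In this paper, we replace these steps with one decomposition of the input and a few binary test images. The contributions are the following:

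- In §2, we state the theorem, with the side conditions that its secondary claims require.
- In §3, we show that these conditions cannot be dropped, and we compare our argument with earlier ones.
- In Appendix A, we give the complete proof. It treats dilation and erosion together and uses no outside result.

## 2. Binary Morphological Neurons

### 2.1. Binary Structuring Element neuron

We follow the definitions of [3]. The kernel support $\Omega\subset\mathbb Z^D$ is finite, and the structuring element $S\subset\Omega$ is nonempty. Images are defined on $\Omega_I\subset\mathbb Z^D$ and extended by zero. As is implicit in [3], the kernel fits in the image: $i_0-\Omega\subset\Omega_I$ for some $i_0\in\Omega_I$.

We write $\mathbb 1_T$ for the indicator of $T$, $[t]_+=\max(t,0)$ and $[t]_-=\min(t,0)$. The set of pixels of $\Omega_I$ where a function $g$ exceeds $t$ is $(g>t)$. For $\mathbf W\in\mathbb R^\Omega$ and $X\subset\Omega_I$,

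$$
\begin{aligned}
(\mathbf I\circledast\mathbf W)(i)&=\sum_{k\in\Omega}\mathbf W_k\,\mathbf I(i-k),\\
X\oplus S&=\{i\in\Omega_I \mid i-s\in X\text{ for some }s\in S\},\\
X\ominus S&=\{i\in\Omega_I \mid i-s\in X\text{ for all }s\in S\}.
\end{aligned}
$$

For $\psi\in\{\oplus,\ominus\}$, we denote the corresponding set by $\psi_S(X)$.

**Definition 2.1 (BiSE neuron).** Let $\xi:\mathbb R\to[0,1]$ be a nondecreasing function such that $\xi(t)-\frac12$ has the sign of $t$, for instance $\frac12\tanh+\frac12$. The neuron with weights $\mathbf W\in\mathbb R^\Omega$, bias $b\in\mathbb R$ and scaling factor $p\in\mathbb R$ is

$$\chi(\mathbf I)=\xi\big(p\,(\mathbf I\circledast\mathbf W-b)\big).$$

In [3], $\mathbf W$ and $b$ are functions of the trained parameters. Only their values matter here.

**Definition 2.2 (Almost Binary Image).** Let $0<\delta\le\frac12$, and set $u=\frac12-\delta$ and $v=\frac12+\delta$. We denote by $\mathcal I(\delta)$ the set of images with values in $[0,u]\cup[v,1]$. Such an image $\mathbf I$ is called *almost binary*, and its binary image is $X_{\mathbf I}=(\mathbf I>\frac12)$.

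### 2.2. Morphological Equivalence

**Theorem 2.3 (Dilation–Erosion Equivalence, after [3]).** *Let $\mathbf W\in\mathbb R^\Omega$, $b\in\mathbb R$ and $0<\delta\le\frac12$. Set*

$$
\begin{aligned}
L_\oplus&=\sum_{k\in\Omega\setminus S}[\mathbf W_k]_++u\sum_{k\in S}[\mathbf W_k]_+, &\qquad L_\ominus&=\sum_{k\in\Omega}\mathbf W_k-U_\oplus,\\
U_\oplus&=v\min_{k\in S}\mathbf W_k+\sum_{k\in\Omega}[\mathbf W_k]_-, &\qquad U_\ominus&=\sum_{k\in\Omega}\mathbf W_k-L_\oplus.
\end{aligned}
$$

*For each $\psi\in\{\oplus,\ominus\}$,*

$$
\Big(\forall\,\mathbf I\in\mathcal I(\delta),\ \ \psi_S(X_{\mathbf I})=(\mathbf I\circledast\mathbf W>b)\Big)\iff L_\psi\le b<U_\psi. \tag{1}
$$

*When these conditions hold, the neuron is called **activated**, and it has the following properties.*

**(a)** *We have $b\ge0$, and $\mathbf W_s>0$ for all $s\in S$.*

**(b)** *If $|S|\ge2$, then $b<\frac12\sum_{k\in\Omega}\mathbf W_k$ for $\psi=\oplus$, and $b\ge\frac12\sum_{k\in\Omega}\mathbf W_k$ for $\psi=\ominus$.*

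**(c)** *If $p>0$, then $\big(\chi(\mathbf I)>\frac12\big)=\psi_S(X_{\mathbf I})$ for all $\mathbf I\in\mathcal I(\delta)$.*

**(d)** *The minimum of $|\chi(\mathbf I)(i)-\frac12|$ over $\mathbf I\in\mathcal I(\delta)$ and $i\in\Omega_I$ is*

$$
\delta_{out}=\min_{t\in\{L_\psi,\,U_\psi\}}\Big|\xi\big(p\,(t-b)\big)-\tfrac12\Big|.
$$

*If $p\ne0$ and $b\ne L_\psi$, then $\delta_{out}>0$ and $\chi$ maps $\mathcal I(\delta)$ into $\mathcal I(\delta_{out})$. Otherwise, some output is not almost binary.*

By (c), an activated neuron can be replaced with $\psi_S$. By (d), the theorem can be applied again to the next neuron, with $\delta_{out}$ in place of $\delta$.

The proof rests on the identity

$$[v,1]=v+[0,u].$$

It says that a foreground pixel is a background pixel raised by exactly $v$. Turning on a pixel $s\in S$ therefore adds $v\mathbf W_s$ to the convolution, while the remaining gray-level variation keeps the same range. We only have to compute that range once.

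## 3. Discussion

**Side conditions.** The equivalence (1) is exactly that of [3]. The statement printed there omits the conditions in (b), (c) and (d), although its proof introduces restrictions of the same kind. None of them can be dropped.

- For (b), take $\Omega=S=\{0\}$ and $\mathbf W_0=1$. Both operators are activated for every $b\in[u,v[$, and this interval has points on both sides of $\frac12$. The proof in [3] assumes $(\frac32-\delta)|S|\ge3(\frac12+\delta)$. This excludes $|S|=1$, and it also excludes $|S|=2$ when $\delta>\frac3{10}$, a case that (b) covers.
- For (c), if $p\le0$, no pixel of $\psi_S(X_{\mathbf I})$ has an output above $\frac12$.
- For (d), the necessity is part of the statement. The proof in [3] also assumes $b>L_\psi$ at this point.

**Earlier arguments.** The reading of $L_\psi$ and $U_\psi$ as extreme values of the convolution is due to Aouad and Talbot [1, Appendix A], [3, Appendix A.1]. For nonnegative weights and $S=\Omega$, Riegel et al. [7, §6] likewise obtain their constraints from worst-case inputs. Two of our small steps are standard in threshold logic [6]: flipping one input to find the sign of its weight, and pairing an input with its complement.

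The simplification comes from the decomposition (3) below. It leaves a single optimization over gray levels, whose coordinates are independent. We never optimize over gray levels under the coupled constraint that some pixel of $S$ is on, which takes an exchange argument in [3]. The erosion is read from the same formula as the dilation, so we need neither duality nor a second version of the dilation result. Two test images replace the chain of estimates for the bias, and the lemma that proves (1) also gives $\delta_{out}$.

## 4. Conclusion

The activation inequalities follow from separating an almost binary input into a binary part and a background. Dilation and erosion share the background term and differ only in the subsets of $S$ that they accept. This gives the theorem of Aouad and Talbot from one short lemma, with the optimal output margin and with bias inequalities valid for all $|S|\ge2$.

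## A. Proof of Theorem 2.3

We write

$$w(T)=\sum_{k\in T}\mathbf W_k,\qquad m=\min_{s\in S}\mathbf W_s,\qquad N=\sum_{k\in\Omega}[\mathbf W_k]_-.$$

A *patch* is a vector $x\in([0,u]\cup[v,1])^\Omega$. Its *response* is $f(x)=\sum_k\mathbf W_kx_k$, and its *trace* is $\{s\in S\mid x_s>\frac12\}$. The dilation *accepts* the patches with nonempty trace, and the erosion accepts those with trace $S$. Each operator *rejects* all other patches.

At a pixel $i$, an image $\mathbf I\in\mathcal I(\delta)$ defines the patch $x_k=\mathbf I(i-k)$. This patch has response $(\mathbf I\circledast\mathbf W)(i)$, and it is accepted exactly when $i\in\psi_S(X_{\mathbf I})$. Every patch arises in this way at $i_0$. Hence the left side of (1) means

$$f\le b\ \text{ on rejected patches},\qquad f>b\ \text{ on accepted patches}. \tag{2}$$

**Lemma A.1 (Extreme Responses).** *If $m>0$, the largest response of a rejected patch is $L_\psi$, and the smallest response of an accepted patch is $U_\psi$.*

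*Proof.* Since $[v,1]=v+[0,u]$, the patches with trace $T\subset S$ are exactly the vectors $e+v\mathbb 1_T$, where $e$ is any patch with empty trace. By linearity,

$$f(e+v\mathbb 1_T)=f(e)+v\,w(T), \tag{3}$$

so we can optimize over $e$ and $T$ separately.

The coordinates of $e$ vary independently. Each has least value $0$, and greatest value $u$ on $S$ or $1$ outside $S$. All negative weights lie outside $S$. Term by term, we get $\max f(e)=L_\oplus$ and $\min f(e)=N$.

As the weights on $S$ are positive, the least weight of a nonempty subset of $S$ is $m$, and the greatest weight of a proper subset is $w(S)-m$. Thus (3) gives:

| | Largest rejected response | Smallest accepted response |
|---|---|---|
| $\oplus$ (rejects only $T=\emptyset$) | $L_\oplus$ | $N+vm$ |
| $\ominus$ (accepts only $T=S$) | $L_\oplus+v\,(w(S)-m)$ | $N+v\,w(S)$ |

The first row is $(L_\oplus,U_\oplus)$. Since $u+v=1$, we have $w(\Omega)=L_\oplus+N+v\,w(S)$. The second row is therefore $(w(\Omega)-U_\oplus,\ w(\Omega)-L_\oplus)=(L_\ominus,U_\ominus)$. ∎

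**Equivalence (1).** We first check that each side implies $m>0$.

Assume (2), and let $s\in S$. The dilation rejects $0$ and accepts $\mathbb 1_{\{s\}}$. The erosion rejects $\mathbb 1_{S\setminus\{s\}}$ and accepts $\mathbb 1_S$. In both cases the accepted response minus the rejected one is $\mathbf W_s$, so $\mathbf W_s>0$.

Assume instead that $L_\psi\le b<U_\psi$. Since $U_\ominus-L_\ominus=U_\oplus-L_\oplus$, we get $0\le L_\oplus<U_\oplus\le vm$.

We may therefore suppose $m>0$. By Lemma A.1, condition (2) then reads $L_\psi\le b<U_\psi$. This proves (1). From now on, the neuron is activated.

**Signs (a).** We have just seen that $m>0$. Both operators reject the zero patch, so $0=f(0)\le b$.

**Bias (b).** Let $s\in S$. The responses of $\mathbb 1_{\{s\}}$ and $\mathbb 1_{\Omega\setminus\{s\}}$ add up to $w(\Omega)$. If $|S|\ge2$, both traces are nonempty proper subsets of $S$. For $\psi=\oplus$, both patches are accepted, so $w(\Omega)>2b$. For $\psi=\ominus$, both are rejected, so $w(\Omega)\le2b$.

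**Thresholding (c).** If $p>0$, then $\xi(p(t-b))>\frac12$ exactly when $t>b$. So (c) is the left side of (1).

**Output margin (d).** By Lemma A.1, every response is at most $L_\psi$ or at least $U_\psi$, and both values occur. The function $t\mapsto|\xi(p(t-b))-\frac12|$ is nonincreasing for $t\le b$ and nondecreasing for $t\ge b$. Since $L_\psi\le b<U_\psi$, its minimum over all responses is attained at $L_\psi$ or $U_\psi$, and so equals $\delta_{out}$. This minimum is zero exactly when $p=0$ or $b=L_\psi$, and in that case some output takes the value $\frac12$. ∎
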